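# The Delay of Automatic Differentiation in Iterative Processes

Claude

*Autonomous unpublished manuscript*

We determine, up to constant factors, how long automatic differentiation can take to converge on an iterative process that halves its error every $N$ iterations, from any starting point. The iteration map has a bounded, Lipschitz continuous derivative and the initial error is at most one, but the map need not be a contraction. For large $N$ and in dimension $q\ge4$, an accuracy $\varepsilon<1/4$ on the derivative takes of the order of $N^2\min(N,q)+N\log(1/\varepsilon)$ iterations in the worst case. The lower bound holds at every value of the parameter. Order $N^2$ can still be needed when the error decreases at each iteration. Restarting the differentiation reduces the cost at fixed accuracy from $N^3$ to $N^2$. In dimension polynomial in $N$, no randomized method based on Jacobian-vector and vector-Jacobian products achieves a smaller worst-case order.

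**Key words:** automatic differentiation, iterative process, lower bound, truncated differentiation.

## 1 Introduction

Consider an iterative process depending on a parameter $u\in\mathbb R^p$,

$$y_{k+1}(u)=\Phi(y_k(u),u),\qquad k\ge0, \tag{1}$$

whose iterates converge to $y_*(u)\in\mathbb R^q$. Automatic differentiation applied to (1) returns $y_k'(u)$. Gilbert [6, Proposition 1] proved that $y_k'(u)\to y_*'(u)$ if $\Phi'$ is Lipschitz continuous and $\Phi_y'(y_*,u)$ has spectral radius less than one. See [1, 2, 4, 8] for extensions.

Gilbert set aside as difficult the corresponding question for a finite number of iterations. He warned that, when the iterates are accurate at an index $k_1$, the derivatives may become accurate only at a much larger index $k_2$. He also described a remedy, suggested by Griewank: treat a good iterate as a constant and differentiate only the iterations that follow. We ask how large $k_2$ can be, how much the remedy saves, and whether another method could save more.

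The sharpest answers known to us concern contractions and quadratic problems. Let $N$ be the number of iterations needed to halve the error. If $\Phi(\cdot,u)$ is a contraction of factor $2^{-1/N}$, the bounds of Grazzi et al. [7] and of Mehmood, Knoll and Ochs [11] give accuracy $\varepsilon$ on the derivative after $O(N\log(N/\varepsilon))$ iterations. For the gradient and Chebyshev methods on quadratics, Scieur et al. [14] describe an initial growth of the derivative error, the "curse of unrolling", whose length is of the order of $N$. In both settings, $k_2$ exceeds $k_1$ by at most a logarithmic factor. The remedy is analyzed in [3, 4, 11, 15]. It is observed in [11] that, without global contractivity, the bounds obtained there hold only asymptotically.

We keep Gilbert's hypotheses and add what a convergence theorem for a solver usually provides: the error is halved every $N$ iterations, from any starting point. The worst-case costs at a fixed accuracy are then as follows. The dimensions are unrestricted, and the regularity bounds of Section 2 are in force.

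| Additional assumption | Iterates | Derivative, with restart | Derivative, without restart |
|---|---|---|---|
| contraction of factor $2^{-1/N}$ [7, 11] | $O(N)$ | $O(N\log N)$ | $O(N\log N)$ |
| the error never increases | $O(N)$ | $O(N\log N)$ | $\Theta(N^2)$ |
| none | $O(N)$ | $\Theta(N^2)$ | $\Theta(N^3)$ |

Thus $k_2$ can be as large as the cube of $k_1$, in order of magnitude, and no larger. The entry $\Theta(N^2)$ in the last row is a lower bound for all matrix-free methods, not only for the restart.

Section 2 gives the upper bound, with its dependence on the dimension and on the transient growth of the error. Section 3 gives a matching example. Section 4 treats the gradient and Newton methods, and Section 5 treats the restart.

Several ingredients of the examples are familiar. Chaotic iterations have large derivatives [12], accurate approximations can have misleading derivatives [9], and weighted shifts amplify small perturbations [17]. Our task is to make these effects last as long as possible in a smooth process that converges uniformly.

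## 2 A Class of Iterative Processes

Norms are Euclidean unless otherwise stated, and logarithms are in base 2. Let $\omega_u$ be the open unit ball of $\mathbb R^p$. We start (1) from $y_0=0$ and write $\Phi_u^k$ for the $k$th iterate of $\Phi(\cdot,u)$.

We fix a constant $M\ge2$. The upper bounds hold for any $M$, and the letter $C$ denotes constants depending only on $M$. The examples require $M$ to exceed an absolute constant, which we assume from now on.

For an integer $N\ge2$ and a number $m\ge0$, let $\mathcal C(N,m)$ be the class of maps $\Phi:\mathbb R^q\times\omega_u\to\mathbb R^q$ with the following properties.

**(H1)** $\Phi$ is differentiable, $\|\Phi'\|\le M$, and $\Phi'$ is $M$-Lipschitz continuous.

**(H2)** For each $u\in\omega_u$ there is a point $y_*=y_*(u)$, with $\|y_*\|\le1$, such that
$$\|\Phi_u^k(y)-y_*\|\le\tfrac12\|y-y_*\|\quad\text{for all } y\in\mathbb R^q \text{ and } k\ge N.$$

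**(H3)** $\|\Phi_u^k(y)-y_*\|\le2^m\|y-y_*\|$ for all $u$, $y$ and $k\ge0$.

Hypothesis (H3) only gives a name to the transient growth: (H1) and (H2) imply it with $m=N\log M$. When $m=0$, the error never increases.

By (H2), $y_*$ is the unique fixed point of $\Phi(\cdot,u)$. Put $A=\Phi_y'(y_*,u)$ and $\theta=2^{-1/N}$. Differentiating at $y_*$, we see that $\|A^k\|\le\frac12$ for $k\ge N$ and $\|A^k\|\le2^m$ for all $k$. Cutting $k$ into blocks of length at least $N$ gives

$$\|A^k\|\le2^{m+1}\theta^k\quad(k\ge0),\qquad \|y_k-y_*\|\le2\theta^k\quad(k\ge N). \tag{2}$$

In particular $\rho(A)\le\theta<1$, so $y_*$ is differentiable and Gilbert's proposition applies to every process of the class. The delay is governed by

$$\mu=\min(N,\ m+1,\ q).$$

**Proposition 1.** *If $\Phi\in\mathcal C(N,m)$, then for all $u\in\omega_u$ and $k\ge0$,*

$$\|y_k'(u)-y_*'(u)\|\le2^{\,CN\mu-k/(2N)}. \tag{3}$$

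**Proof.** We may suppose that $m\le N\log M$, so that $\min(m+1,q)\le C\mu$. We use repeatedly that $1-2^{-t}\ge t/2$ for $t\in[0,1]$.

Fix a unit vector $v\in\mathbb R^p$ and put $e_k=y_k-y_*$, $\Delta_k=(y_k'-y_*')v$ and $D=1+\|y_*'\|$. Since $y_*'=(I-A)^{-1}\Phi_u'(y_*,u)$, it follows from (2) that

$$D\le CN2^m\le2^{CN}. \tag{4}$$

Differentiating (1) and the fixed point equation, we obtain
$$\Delta_{k+1}=A\Delta_k+[\Phi'(y_k,u)-\Phi'(y_*,u)]\,(y_k'v,v).$$
Hence

$$\|\Delta_{k+1}-A\Delta_k\|\le M\|e_k\|\,(\|\Delta_k\|+D). \tag{5}$$

We claim that there are an index $k_0\in[N,CN\mu]$, norms $|\cdot|_k$ and numbers $c_k\ge0$ such that, for $k\ge k_0$ and all vectors $w$,

$$\|w\|\le|w|_k\le\theta^{-k/4}\|w\|,\qquad |Aw|_{k+1}\le\theta^{3/4}(1+c_k)|w|_k,\qquad \sum_{k\ge k_0}c_k\le CN\mu. \tag{6}$$

If $m+1\le q$, take $k_0=\lceil4N(m+1)\rceil$, $c_k=0$ and, for every $k$, the norm

$$|w|=\sup_{j\ge0}\theta^{-j}\|A^jw\|. \tag{7}$$

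It satisfies $\|w\|\le|w|\le2^{m+1}\|w\|$ and $|Aw|\le\theta|w|$, which gives (6).

If $q<m+1$, take $k_0=4Nq$ and $s_k=\theta^{k/(4q)}\le\frac12$. In an orthonormal basis of $\mathbb C^q$ in which $A$ is upper triangular, define
$$|w|_k^2=\sum_{j=1}^q s_k^{-2(j-1)}|w_j|^2 .$$
The first part of (6) is clear. This scaling multiplies the $l$th superdiagonal of $A$ by $s_k^l$, and each superdiagonal has operator norm at most $M$. Therefore
$$|Aw|_k\le(\theta+2Ms_k)|w|_k\le\theta(1+4Ms_k)|w|_k .$$
Moreover $|w|_{k+1}\le\theta^{-1/4}|w|_k$ and $\sum_k s_k\le8Nq$. So (6) holds with $c_k=4Ms_k$, and the claim is proved.

Now put $F_k=\theta^{-3k/4}|\Delta_k|_k$. From (2), (5) and (6),
$$F_{k+1}\le(1+c_k+4M\theta^{3k/4})F_k+4MD,\qquad k\ge k_0.$$
The product of all the factors in parentheses is at most $2^{CN\mu}$. Also, (H1) gives $\|y_k'\|\le(2M)^k$. With (4), this proves (3) for $k\le k_0$ and shows that $F_{k_0}\le2^{CN\mu}$. For $k\ge k_0$ we deduce
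$$\|\Delta_k\|\le2^{CN\mu}(k+1)\theta^{3k/4}.$$
Since $(k+1)\theta^{k/4}\le CN$, inequality (3) follows. □

Accuracy $\varepsilon$ is therefore reached, and kept, after $O(N^2\mu+N\log(1/\varepsilon))$ iterations. The proof allows the derivative to grow geometrically for about $N\mu$ iterations, and each doubling then takes about $N$ iterations to undo. We show next that both losses occur in the same process.

## 3 A Process That Attains the Bound

Throughout the examples, $N\ge8$ and $\sigma=2^{-4/N}$. We shall use

$$1-\sigma\ \ge\ \sigma-\sigma^2\ \ge\ 1/N. \tag{8}$$

We fix a nondecreasing $C^\infty$ function $\chi$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$.

A map with bounded second derivatives is almost linear near its fixed point. Nevertheless, a nonlinear term with very large derivatives can be imitated by computing a small multiple of it and amplifying the result over $d$ iterations. The following lemma shows that this is compatible with (H2).

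**Lemma 1.** *Let $X$ and $E$ be Euclidean spaces and $1\le d\le N/2$. For $e=(x,z_1,\dots,z_d)\in X\times E^d$, let*

$$\Psi(e)=\big(G(e),\ 16^{1-d}g(e),\ 16z_1,\ \dots,\ 16z_{d-1}\big), \tag{9}$$

*where $\|G(e)\|\le\sigma\|x\|$ and $\|g(e)\|\le\|x\|$. Then $\|\Psi^k(e)\|\le2^{4d}\|e\|$ for $k\ge0$, and $\|\Psi^k(e)\|\le\frac12\|e\|$ for $k\ge N$.*

**Proof.** Write $e_k=\Psi^k(e)=(x_k,z_{1,k},\dots,z_{d,k})$. We have $\|x_k\|\le\sigma^k\|x_0\|$ and

$$z_{j,k}=16^{j-d}g(e_{k-j})\quad(j\le k),\qquad z_{j,k}=16^kz_{j-k,0}\quad(j>k). \tag{10}$$

For any $k$, this gives
$$\|e_k\|^2\le3\|x_0\|^2+16^{2(d-1)}\sum_j\|z_{j,0}\|^2\le2^{8d}\|e\|^2.$$
For $k\ge N$, only the first case of (10) occurs, and $\|e_k\|^2\le3\sigma^{2(k-d)}\|x_0\|^2\le\frac3{16}\|e\|^2$. □

**Proposition 2.** *Let $N\ge1024$, $m\ge0$, $q\ge4$ and $p=1$. There is a $C^\infty$ map $\Phi\in\mathcal C(N,m)$ such that, for every $u\in\omega_u$,*

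(i) $\|y_k'(u)-y_*'(u)\|\ge\min\{\tfrac14,\ 2^{N\mu/1024-8k/N}\}$ *for all $k\ge0$;*

(ii) $\max_k\|y_k'(u)-y_*'(u)\|\ge2^{N\mu/1024}$.

*If $\mu<64$, this map also satisfies, for all $y$ and $u$,*

$$\|\Phi(y,u)-y_*(u)\|\le\Big(1-\frac1{2N}\Big)\|y-y_*(u)\|. \tag{11}$$

**Proof.** Let $d=\max(1,\lfloor\mu/32\rfloor)$. Then $\mu/64\le d\le N/32$ and $2d+2\le q$. We work in $\mathbb C\times\mathbb C^d\simeq\mathbb R^{2d+2}$; any remaining coordinates are mapped to zero. Put

$$\tau=\sigma^2,\quad\Lambda=2^d,\quad\eta=2^{-d-3},\quad K=\lfloor Nd/8\rfloor,\quad r=\tfrac12\tau^K,\quad\nu=\Big(\frac\eta{N\Lambda}\Big)^2.$$

Note that $r\ge4\eta$. Fix a $C^\infty$ function $\beta$ supported in $[\frac12,2]$, with $\beta(1)=1$ and $0\le\beta(t)\le t$ on its support. Define

$$Z(\zeta)=\beta(|\zeta|)\,(\zeta/|\zeta|)^\Lambda,\qquad b(x)=\beta\big(1+N(|x|/r-1)\big).$$

Thus $|Z(\zeta)|\le\min(|\zeta|,2)$, and $Z(\zeta)=\zeta^\Lambda$ on the unit circle. The function $b$ equals $1$ for $|x|=r$, and it vanishes unless

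$$\Big(1-\frac1{2N}\Big)r\le|x|\le\Big(1+\frac1N\Big)r. \tag{12}$$

Let $\Psi$ be given by (9), with

$$G(e)=\tau x+\nu\,b(x)\,Z(z_d/\eta),\qquad g(e)=\eta\,\chi\Big(\frac{|x|}{2\eta}\Big)Z(z_d/\eta).$$

Finally, set

$$y_*(u)=-\exp(\mathrm iu)\,\big(\tfrac12,\ 16^{1-d}\eta,\ 16^{2-d}\eta,\ \dots,\ \eta\big),\qquad\Phi(y,u)=y_*(u)+\Psi(y-y_*(u)).$$

We first check that $\Phi\in\mathcal C(N,m)$. Up to absolute constants, the derivatives of order $l=0,1,2$ of $Z(\cdot/\eta)$ are bounded by $(\Lambda/\eta)^l$, and those of $b$ by $(N/\eta)^l$. By the choice of $\nu$, the first two derivatives of $G$ are bounded by an absolute constant. Those of $g$ are $O(\Lambda^2/\eta)=O(8^d)$, which the factor $16^{1-d}$ compensates. Since $y_*$, $y_*'$ and $y_*''$ have norm at most one, (H1) holds.

If $g(e)\ne0$, then $|x|\ge2\eta$, so $|g(e)|\le|x|$. If $b(x)\ne0$, then again $|x|\ge2\eta$. In that case the second term of $G$ has modulus at most $4\nu\le|x|/N$, and (8) gives $|G(e)|\le\sigma|x|$. Lemma 1 now yields (H2). For $d\ge2$ it also yields (H3), because then $4d\le m$.

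The remaining case $d=1$ is exactly the case $\mu<64$. Here we also use $|g(e)|\le|z_1|$, which gives
$$\|\Psi(e)\|^2\le\sigma^2|x|^2+\min(|x|^2,|z_1|^2)\le\frac{1+\sigma^2}2\|e\|^2.$$
By (8), $1-\sigma^2\ge2/N$. This proves (11), and hence (H3).

We now compute the errors $e_k=y_k-y_*=\Psi^k(-y_*(u))$ explicitly. Since $1/\tau>1+1/N$, we have $b(x_k)=0$ for $k<K$. Thus

$$x_k=\tfrac12\tau^k\exp(\mathrm iu),\qquad0\le k\le K. \tag{13}$$

For these indices $|x_k|\ge4\eta$, so the factor $\chi$ in $g(e_k)$ equals one. By (10), $z_{d,k}=\eta\exp(\mathrm iu)$ for $k<d$, and $z_{d,k}=\eta Z(z_{d,k-d}/\eta)$ for $d\le k\le K$. Therefore

$$z_{d,k}=\eta\exp\big(\mathrm i\Lambda^{\lfloor k/d\rfloor}u\big),\qquad0\le k\le K. \tag{14}$$

At iteration $K$ we have $b(x_K)=1$, and this rapid oscillation in $u$ is passed to the slow variable:
$$x_{K+1}=\tfrac12\tau^{K+1}\exp(\mathrm iu)+\nu\exp\big(\mathrm i\Lambda^{\lfloor K/d\rfloor}u\big).$$
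For $k>K$ we have $|x_k|\le\sigma r\le(1-1/N)r$. So (12) fails from then on, and

$$x_k=\tau^{k-K-1}x_{K+1},\qquad k>K. \tag{15}$$

These identities hold for all $u$, so we may differentiate them. We have $\Lambda^{\lfloor k/d\rfloor}\ge2^{k-d}$ and, since $N\ge1024$,
$$\log(\nu2^{K-d})\ge\frac{Nd}8-5d-7-2\log N\ge\frac{Nd}{16}+1.$$
Hence $|x_{K+1}'(u)|\ge2^{Nd/16}$, which proves (ii). To prove (i), we distinguish three ranges of $k$.

- For $k<2d+3$, (13) gives $|x_k'|=\tau^k/2\ge\frac14$, because $8(2d+3)\le N$.
- For $2d+3\le k\le K$, (14) gives $|z_{d,k}'|\ge2^{k-2d-3}\ge1$.
- For $k>K$, (15) gives $|x_k'|\ge2^{Nd/16-8k/N}$.

Since $d\ge\mu/64$, the proof is complete. □

Together, Propositions 1 and 2 show that, for $N\ge1024$, $q\ge4$ and $\varepsilon<\frac14$, the worst-case number of iterations in $\mathcal C(N,m)$ is

$$k_2(\varepsilon)=\Theta\Big(N^2\min(N,m+1,q)+N\log\frac1\varepsilon\Big). \tag{16}$$

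No stopping criterion can improve on this. In the example, none of the first $N^2\mu/8192$ derivatives is accurate, at any value of $u$. By the end of that period, the error on the iterates has fallen to $2^{1-N\mu/8192}$, up to the rounding of the index.

Inequality (11) also shows that the Q-linear convergence established in [6, Proposition 1(i)] does not prevent a delay of order $N^2$. This remains so when it holds from the first iteration, in the Euclidean norm and for all starting points. The bounds of [7, 11] really need the distance between any two trajectories to contract.

## 4 Application to the Gradient and Newton Methods

For the gradient method, $\Phi(y,u)=y-\alpha\nabla_yF(y,u)$, the matrix $A$ is symmetric. This rules out the cubic delay. The quadratic delay still occurs for nonconvex $F$, although we exhibit it at only one value of the parameter.

**Proposition 3.**

(i) *If a gradient method belongs to $\mathcal C(N,m)$, then (3) holds with $\mu$ replaced by $1$.*

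(ii) *There is an absolute constant $c_1>0$ with the following property. For every $N\ge8$, there is a function $F$ on $\mathbb R^2\times(-1,1)$, with $\|\nabla_y^2F\|\le1$, whose gradient method with unit step belongs to $\mathcal C(N,5)$ and satisfies*
$$\|y_k'(0)-y_*'(0)\|\ge\tfrac14\min\{1,\ 2^{c_1N-8k/N}\}\quad\text{for all } k\ge0.$$

**Proof.** In (i) we have $\|A\|=\rho(A)\le\theta$. So (6) holds with the Euclidean norm, $k_0=N$ and $c_k=0$. The rest of the proof of Proposition 1 is unchanged.

For (ii), take $y_*(u)=-(\frac34,\frac u2)$ and $F(y,u)=F_0(y-y_*(u))$, where
$$F_0(x,z)=\frac2N(x^2+z^2)+c\,\chi(4|x|)\,\max(0,1-z^2)^4.$$
We choose the absolute constant $c\in(0,\frac18]$ so small that $\|\nabla^2F_0\|\le1$ and $4c\max\chi'\le\frac18$. The third derivatives of $F_0$ are bounded, so (H1) holds.

Put $\lambda=1-4/N\ge\frac12$, and let $(x_k,z_k)$ be the error after $k$ steps from any starting point. The second term of $F_0$ changes $x_k$ only if $|x_k|\ge\frac14$, and then moves it toward zero by at most $\frac18$. Hence $|x_{k+1}|\le\lambda|x_k|$. This term changes $z_k$ only if $|x_k|\ge\frac14$ and $|z_k|\le1$, and then $|z_{k+1}|\le2$. Hence $|z_{k+1}|\le\max(\lambda|z_k|,8|x_k|)$. By induction,
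$$\|(x_k,z_k)\|\le17\lambda^k\|(x_0,z_0)\|.$$
As $17\lambda^N\le17\exp(-4)<\frac12$, both (H2) and (H3) hold.

For $u=0$ and $y_0=0$, we have $z_k=0$ for all $k$, and $x_k=\frac34\lambda^k>\frac12$ for $k\le N/16$. Moreover
$$z_0'=\tfrac12,\qquad z_{k+1}'=\big(\lambda+8c\,\chi(4|x_k|)\big)z_k'.$$
It follows that $z_k'\ge\frac12\lambda^k(1+8c)^{\min(k,N/16)}$. Since $\lambda^k\ge2^{-8k/N}$, the result holds with $c_1=\frac1{16}\log(1+8c)$. □

Newton's method at a regular root behaves quite differently, because $A=0$ [6, Section 3]. Suppose that (H1) holds and that $M\|e_{k_1}\|\le\frac12$. Quadratic convergence gives $M\|e_{k_1+j}\|\le2^{-2^j}$. By (5), $\|\Delta_k\|\le\max(\|\Delta_{k_1}\|,D)$ for $k\ge k_1$. Applying (5) once more,
$$\|\Delta_{k_1+j+1}\|\le2^{\,C(k_1+1)-2^j}.$$
So $\log(k_1+\log(1/\varepsilon))+O(1)$ further iterations give accuracy $\varepsilon<\frac12$ on the derivative.

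## 5 Implementation Issues

Following [6, Section 4], let us run $s$ iterations without differentiation, regard $y_s$ as a constant, and differentiate the next $j$ iterations. We call this the *restarted* derivative.

**Proposition 4.** *Let $\Phi\in\mathcal C(N,m)$ and $0<\varepsilon\le\frac12$. There are $s,j\le CN(m+\log(N/\varepsilon))$, depending only on $M$, $N$, $m$ and $\varepsilon$, for which the restarted derivative is within $\varepsilon$ of $y_*'(u)$.*

**Proof.** The error $\Delta_k$ of the restarted derivative satisfies (5) for $k\ge s$, and $\|\Delta_s\|\le D$. For $s\ge N$, we obtain in the norm (7)
$$|\Delta_{k+1}|\le(\theta+\gamma)|\Delta_k|+\gamma D,\qquad\gamma=2^{m+2}M\theta^s.$$
By (4), an index $s$ of the stated size makes $\gamma\le\varepsilon/(8ND)$. Then $\theta+\gamma\le1-1/(4N)$, and
$$\|\Delta_{s+j}\|\le\Big(1-\frac1{4N}\Big)^j2^{m+1}D+\frac\varepsilon2 .$$
This is at most $\varepsilon$ for an index $j$ of the stated size. □

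We now compare the restart with arbitrary matrix-free methods. In one *call*, a method chooses $(y,u)\in\mathbb R^q\times\omega_u$ and two vectors $v$ and $w$, and receives
$$\Phi(y,u),\qquad\Phi'(y,u)v,\qquad\Phi'(y,u)^\top w.$$
The method may be adaptive and randomized, and its other computations are free. This model includes the direct and reverse modes, finite differences, and Krylov methods for the linearized equation.

Let $f(u)$ be the last component of $y_*(u)$. By Proposition 4, the restarted reverse mode computes $\nabla f(u)$ to a fixed accuracy in $O(N(m+\log N))$ calls.

**Proposition 5.** *Let $32\log N\le m\le N$, $p=N^3$ and $q=N^8+\lfloor m/4\rfloor$. For every method that makes at most $Nm/200$ calls, there is a $C^\infty$ map $\Phi\in\mathcal C(N,m)$ such that $f$ is linear, $\|\nabla f\|=\frac12$, and the output of the method is within $\frac14$ of $\nabla f$ with probability at most $\frac15$.*

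The idea is to replace $f$ by a staircase except very near the solution of an auxiliary linear system. A method must then either solve that system accurately or recover a gradient from the staircase.

The linear part belongs to the line of oracle bounds that starts with Nemirovsky and Yudin [13]. See [10] for fixed points, and [5, 16] for randomized methods for linear systems. We need a bound for matrices of the form $I-\sigma U$ with $U$ orthogonal, and we prove it directly.

**Proof.** Put
$$d=\lfloor m/4\rfloor,\quad T=\lfloor Nd/48\rfloor,\quad Q=N^8,\quad R=2^d,\quad\eta=2^{-d},\quad\ell=4^{-d}.$$
The hypothesis implies $N\ge256$, $d\le N/4$, $Nm/200\le Nd/48$ and

$$4p=4N^3\le2^{d/2}. \tag{17}$$

We may suppose that the method makes exactly $T$ calls.

*Step 1: a random process.* Choose independently a Haar distributed orthogonal matrix $U$ of order $Q$, uniform signs $\alpha_i\in\{-1,1\}$, and uniform integers $\kappa_i\in\{0,\dots,R-1\}$, for $1\le i\le p$. With $\{t\}$ denoting the fractional part of $t$, define

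$$a=\frac\alpha{2\sqrt p},\qquad S_i(t)=\ell\Big(\lfloor t/\ell\rfloor+\chi\big(3(R\{t/\ell\}-\kappa_i)\big)\Big),\qquad H(u)=\sum_{i=1}^pa_iS_i(u_i).$$

The function $S_i$ is a smooth staircase with $|S_i(t)-t|\le\ell$. We say that $u$ *hits* the index $i$ if $\lfloor R\{u_i/\ell\}\rfloor=\kappa_i$. If it does not, then $S_i(u_i)\in\ell\mathbb Z$ and $S_i'(u_i)=0$. By (17),
$$|H(u)-a^\top u|\le\ell\sqrt p/2\le\eta.$$
Also $\|\nabla H\|=O(R)$ and $\|\nabla^2H\|=O(R^2/\ell)=O(16^d)$, with absolute constants.

Let $b\in\mathbb R^Q$ be a fixed unit vector, and let $x_*=(I-\sigma U)^{-1}b/(2N)$. By (8), $\|x_*\|\le\frac12$. For $y=(x,z_1,\dots,z_d)\in\mathbb R^Q\times\mathbb R^d$, set

$$\Phi(y,u)=\Big(\sigma Ux+\frac b{2N},\ \ 16^{1-d}\Big[a^\top u+\chi\Big(\frac{\|x-x_*\|}\eta\Big)\big(H(u)-a^\top u\big)\Big],\ \ 16z_1,\ \dots,\ 16z_{d-1}\Big).$$

The first two derivatives of the bracket are $O(16^d)$, so (H1) holds. The fixed point has components $x_*$ and $z_j=16^{j-d}a^\top u$. Its norm is at most one, and $f(u)=a^\top u$.

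In the variable $y-y_*$, the map has the form (9), with $G=\sigma Ux$ and $g=\chi(\|x\|/\eta)(H(u)-a^\top u)$. Since $|g|\le\|x\|$, Lemma 1 gives $\Phi\in\mathcal C(N,m)$.

Let $\widetilde\Phi$ be the map obtained by replacing the bracket by $H(u)$. The two maps give the same answer to any call with $\|x-x_*\|>2\eta$. We run the method on $\widetilde\Phi$ and show that each of the following events has probability at most $\frac1{10}$:

- (a) some call has $\|x-x_*\|\le2\eta$;
- (b) the output is within $\frac14$ of $a$.

If the method succeeds on $\Phi$, one of these events occurs. Its probability of success, averaged over $(U,\alpha,\kappa)$, is then at most $\frac15$, which proves the proposition.

*Step 2: event (a).* Fix $\alpha$, $\kappa$ and the random choices of the method. The run then depends on $U$ only through $J=3T$ successive products with $U$ or $U^\top$. Note that $J\le Nd/16\le N^2/64$.

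After $j$ products, $U$ is known on a subspace $V_j$ of dimension $j$, starting from $V_0=\{0\}$. By removing the known component of each query, and granting an extra query if nothing remains, we may suppose that the next product is of one of two kinds:

- the method chooses a unit vector $v\perp V_j$ and receives $w=Uv$;
- the method chooses a unit vector $w\perp UV_j$ and receives $v=U^\top w$.

In both cases $V_{j+1}=V_j+\mathbb Rv$. By the invariance of Haar measure, the answer is, conditionally on the past, uniform on the unit sphere of $(UV_j)^\perp$ in the first case and of $V_j^\perp$ in the second. The $x$-component of every call lies in $V_J$.

Let $P_j$ be the orthogonal projector onto $V_j$, and put
$$B_j=(I-\sigma UP_j)^{-1},\qquad r_j=(I-P_j)B_jb.$$
These are determined by the first $j$ products. We have $r_0=b$, and $\|B_j\|\le N$ by (8). Since $UP_{j+1}=UP_j+wv^\top$, the resolvent identity gives

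$$r_{j+1}=r_j-tv+\sigma t\,(I-P_{j+1})B_{j+1}w,\qquad t=v^\top r_j. \tag{18}$$

Let $\lambda=1/(N(N+1))$. Consider first a product of the second kind. By Markov's inequality, $|t|\le\lambda\|r_j\|$ except with probability at most $1/((Q-j)\lambda^2)$. Then (18) gives $\|r_{j+1}\|\ge(1-1/N)\|r_j\|$.

For a product of the first kind, the subspace $Y=V_{j+1}+\mathbb Rr_j$ is known before the answer. Write $w=w_1+w_2$, with $w_1\in Y$ and $w_2\perp Y$. By Markov's inequality, $\|w_1\|\le\lambda$ except with probability at most $(j+2)/((Q-j)\lambda^2)$. We have $(I-P_{j+1})B_{j+1}w_2=w_2$ and, when $\|w_1\|\le\lambda$,
$$\|r_j-tv+\sigma tw_2\|^2=\|r_j\|^2-t^2+\sigma^2t^2\|w_2\|^2\ge\sigma^2(1-\lambda^2)\|r_j\|^2.$$
The contribution of $w_1$ to (18) has norm at most $N\lambda\|r_j\|$. Hence $\|r_{j+1}\|\ge(\sigma-1/N)\|r_j\|$.

In both cases $\|r_{j+1}\|\ge\sigma^2\|r_j\|$, by (8). The exceptional probabilities add up to at most $J(J+1)/((Q-J)\lambda^2)\le\frac1{10}$. Outside the exceptional events,
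$$\|r_J\|\ge\sigma^{2J}\ge2^{-d/2}.$$
For $x\in V_J$ we have $Ux=UP_Jx$, and therefore
$$(I-P_J)B_J(I-\sigma U)(x_*-x)=\frac{r_J}{2N}.$$
Thus $\|x-x_*\|\ge2^{-d/2}/(4N^2)$, which exceeds $2\eta$ by (17). This bounds the probability of (a).

*Step 3: event (b).* Now fix $U$ and the random choices of the method. The run depends on $(\alpha,\kappa)$ only through $H$ and $\nabla H$ at $T$ points of $\omega_u$. We encode it by a word, writing for each call at a point $u$:

- one *index letter* $(i,\alpha_i)$ for each index that is hit for the first time, in increasing order;
- then one *integer letter*, equal to $\sum\alpha_iS_i(u_i)/\ell$, the sum being over the indices not hit so far.

The letters of the previous calls determine the current point $u$. An index letter then determines $\kappa_i=\lfloor R\{u_i/\ell\}\rfloor$. Consequently, the letters up to the end of the current call determine $H(u)$ and $\nabla H(u)$. By induction, the word determines the whole run, including the output.

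There are $2p$ index letters. Each integer letter has modulus at most $p(4^d+1)$, so by (17) there are at most $2^{3d}$ of them. The number of words with exactly $h$ index letters and at most $T$ integer letters is therefore at most

$$\sum_{n\le T}2^{h+n}(2p)^h2^{3dn}\le2^{dh/2+4dT}. \tag{19}$$

Take $h=10T$. Any given prefix containing $h$ index letters prescribes the values of $h$ distinct variables $\kappa_i$. It thus occurs with probability at most $R^{-h}=2^{-dh}$. By (19), the probability that the run hits $h$ or more indices is at most $2^{-dT}$.

Again by (19), the runs that hit fewer than $h$ indices produce at most $2^{9dT+1}$ different outputs. If a fixed vector $\hat a$ satisfies $\|\hat a-a\|\le\frac14$, then $\hat a\ne0$ and
$$\alpha^\top\hat a/\|\hat a\|\ge\sqrt{3p}/2.$$
By Hoeffding's inequality, this has probability at most $\exp(-3p/8)\le2^{-p/2}$. Since $dT\le N^3/768$, the probability of (b) is at most
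$$2^{-dT}+2^{9dT+1-p/2}\le2^{-d}+2^{-p/4}\le\tfrac1{10}.$$
This completes the proof. □

For $32\log N\le m\le N$ and accuracy $\frac14$, the restart therefore has the optimal order $Nm$ among matrix-free methods, while differentiating all the iterations takes of the order of $N^2m$ calls in the worst case. Taking $m=N$ gives the lower bounds in the last row of the table in Section 1.

These results have some limits. They concern exact arithmetic and the worst case, and the examples use cutoff functions, so we do not know whether (16) remains sharp for analytic maps. We have not determined the order for the whole class when $q\le3$. Finally, Proposition 5 does not cover $m<32\log N$, nor methods that obtain the full Jacobian matrix in one call.
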